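# WHEN IS THE MULTIPLE IMPUTATION VARIANCE ESTIMATOR CONSERVATIVE?

Claude

*Autonomous unpublished manuscript*

The finite sample bias of Rubin's variance estimator is studied for nonlinear analyses. No prior removes this bias for all estimands. We show that a suitable prior nevertheless makes it nonnegative for all estimands at once, at every sample size and for every number of imputations. This is proved for the linear regression model, where the threshold on the prior is sharp, and for categorical data with an arbitrary pattern of missing values. In both models the variance doubling rule for uncongenial analyses is also proved in finite samples. For a general parametric model, the leading term of the bias is shown to be a square plus a curvature. In the two models above, the curvature is nonnegative exactly when the prior is log-concave in the mean parameter.

*Key words and phrases.* Brascamp–Lieb inequality, congeniality, jackknife, missing data, variance estimation.

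## 1. Introduction

Multiple imputation [Rubin (1987)] is intended to let one set of completed files serve many analyses that the imputer cannot foresee. Let $Z$ be the observed data, and let the imputer have a model with parameter $\theta$ and a prior $\pi$. The files are created as follows.

[I1] Draw $\theta$ from its posterior distribution given $Z$.

[I2] Draw the missing values from the model, given $Z$ and $\theta$, to obtain a completed data set $Y$.

[I3] Carry out [I1]–[I2] independently $M\ge2$ times, obtaining $Y_{(1)},\dots,Y_{(M)}$.

An *analysis* is a pair $(f,U)$, where $f(Y)$ is a complete sample estimator and $U(Y)\ge0$ is its variance estimator. The combined point estimator is $\hat f_M=M^{-1}\sum_kf(Y_{(k)})$, and Rubin's variance estimator is

$$\hat V_M=\frac1M\sum_{k=1}^MU(Y_{(k)})+\frac{1+M^{-1}}{M-1}\sum_{k=1}^M\{f(Y_{(k)})-\hat f_M\}^2 .$$

We write $E_*$, $\operatorname{Var}_*$ and $\operatorname{Cov}_*$ for moments under [I1]–[I2] given $Z$. Unstarred moments also average over the sampling distribution of $Z$. We assume throughout that $E(f^2)$ and $E(U)$ are finite. Put

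$$\bar f=E_*f,\qquad W=E_*U,\qquad B=\operatorname{Var}_*f,\qquad T=W+B .$$

Then $\operatorname{Var}(\hat f_M)=\operatorname{Var}(\bar f)+E(B)/M$ and $E(\hat V_M)=E(T)+E(B)/M$. Therefore

$$\operatorname{Bias}(\hat V_M)=E(T)-\operatorname{Var}(\bar f)\tag{1}$$

for every $M$. We call $\hat V_M$ *conservative* if (1) is nonnegative. The weaker inequality $\operatorname{Var}(\bar f)\le2E(T)$ implies

$$\operatorname{Var}(\hat f_M)\le 2E(\hat V_M).\tag{2}$$

The *Bayesian analysis* of an estimand $g(\theta)$ takes $f$ and $U$ to be the complete data posterior mean and variance of $g$ under $\pi$. This is the congenial case of Meng (1994). Here $\bar f=E_*g$ and $T=\operatorname{Var}_*g$.

Most of what is known about (1) concerns its term of order $n^{-1}$. That term vanishes under congeniality and can have either sign otherwise [Robins and Wang (2000), Kim, Brick, Fuller and Kalton (2006), Yang and Kim (2016)]. Xie and Meng (2017) showed that doubling $\hat V_M$ protects against it in large samples.

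Exact results are few. Kim (2004) computed (1) for congenial linear estimators under the imputation method of Schenker and Welsh (1988), and found a prior that removes the bias for the regression coefficients. Kim (2002) treated the cell mean model, and von Hippel (2013) studied particular estimands in normal samples. Priors that match posterior and frequentist variability to second order for specified estimands have been derived in small area estimation [Datta, Rao and Smith (2005), Ganesh and Lahiri (2008)].

Kim's correction raises the question of whether the imputer can choose a prior that protects every analyst in a finite sample. We show that this is impossible if protection means unbiasedness, and possible if it means that the variance is not underestimated. To our knowledge, these are the first finite sample guarantees for Rubin's estimator that cover nonlinear analyses in general or nonmonotone missing data.

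Section 2 treats the linear regression model, and Section 3 treats categorical data. Section 4 gives the leading term of the bias in a general model, together with the impossibility result and the necessary conditions. Section 5 reports exact numerical values, and Section 6 contains concluding remarks.

## 2. The linear regression model

We begin with a result for exponential families. Suppose that the data of the $r$ respondents and of the $n-r$ nonrespondents are independent. Suppose also that they follow exponential families with a common natural parameter $\eta\in\mathbb R^d$ and sufficient statistics $S_r$ and $S_{n-r}$. Put $S_n=S_r+S_{n-r}$. The set of respondents is held fixed.

Assume that $S_r$ has Lebesgue density $h(s)\exp\{\eta's-\psi_r(\eta)\}$ on an open convex set $\mathcal S_r$, where $h$ is smooth and $H=-\nabla^2\log h$ is positive definite. The prior has a density, which may be improper. For $j=r,n$, let $\psi_j$ be the cumulant function of $S_j$ and define

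$$L_j(s)=\int\exp\{\eta's-\psi_j(\eta)\}\,\pi(d\eta),\qquad C_j=\nabla^2\log L_j .$$

We assume that $L_r$ is finite on $\mathcal S_r$, and that $L_n$ is finite on an open set containing the possible values of $S_n$. Thus $C_j$ is the posterior covariance matrix of $\eta$ given $S_j$. The prior predictive density of $S_r$ is $m=hL_r$.

**THEOREM 2.1.** *Suppose that $m$ is log-concave. Then $\hat V_M$ is conservative, at every $\eta$, for every analysis in which $f$ is a continuously differentiable function of $S_n$ and*

$$U\ge\nabla f'\,C_n^{-1}\,\nabla f.\tag{3}$$

*Condition (3) holds for the Bayesian analysis of every estimand whose posterior variance is finite for all values of $S_n$.*

For the proof, see Appendix A.

The right-hand side of (3) is a delta method variance, because $C_n^{-1}$ estimates the covariance matrix of $S_n$. The theorem therefore covers ordinary plug-in analyses as well as Bayesian ones.

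Now let $Y_i=\mathbf x_i'\boldsymbol\beta+e_i$, where the $e_i$ are independent $N(0,\sigma^2)$ variables and the $\mathbf x_i\in\mathbb R^p$ are fixed. Only $Y_1,\dots,Y_r$ are observed, with $r<n$. The design matrices $X_r$ and $X_n$ have full rank, and $\mathrm{SS}_r$ and $\mathrm{SS}_n$ denote the residual sums of squares. Consider the priors

$$\pi(d\boldsymbol\beta,d\sigma^2)\propto(\sigma^2)^{-\nu_0/2-1}\,d\boldsymbol\beta\,d\sigma^2 .\tag{4}$$

With $\nu=r-p$ and $\nu+\nu_0>0$, step [I1] draws $\sigma^2$ as $\mathrm{SS}_r/\chi^2_{\nu+\nu_0}$. Schenker and Welsh use $\nu_0=0$, and Kim uses $\nu_0=2$. The choice $\nu_0=-2$ is the uniform prior on $(\boldsymbol\beta,\sigma^2)$. Put $\tilde\sigma^2=\mathrm{SS}_n/(n-p+\nu_0)$.

**THEOREM 2.2.** (a) *Let $\nu_0\le-2$. Then $\hat V_M$ is conservative for every Bayesian analysis in Theorem 2.1. It is also conservative for every continuously differentiable $f(\hat{\boldsymbol\beta}_n,\tilde\sigma^2)$ with*

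$$U\ \ge\ \tilde\sigma^2\,\frac{\partial f}{\partial\boldsymbol\beta'}(X_n'X_n)^{-1}\frac{\partial f}{\partial\boldsymbol\beta}+\frac{2\tilde\sigma^4}{n-p+\nu_0}\Big(\frac{\partial f}{\partial\sigma^2}\Big)^2 .\tag{5}$$

(b) *Let $\nu_0\le-2$. Let $f$ be any function of $(Y_1,\dots,Y_n)$ that is locally Lipschitz on $\{\mathrm{SS}_n>0\}$, and let $U\ge\tilde\sigma^2\|\nabla f\|^2$. Then (2) holds. The constant 2 cannot be lowered.*

(c) *Let $\nu>4$ and $f=\tilde\sigma^{-2}$. If $U$ is the right-hand side of (5), which is also the posterior variance of $\sigma^{-2}$, then*

$$E(T)/\operatorname{Var}(\bar f)=(\nu-2)/(\nu+\nu_0).$$

*If instead $U=2f^2/(n-p-2)$, which is unbiased with complete data, then*

$$\frac{E(T)}{\operatorname{Var}(\bar f)}=1+\frac\nu2\Big\{\frac{\omega(n-p)}{\omega(\nu)}-1\Big\},\qquad \omega(t)=1+\frac{2(\nu_0+2)}{(t-2)(t+\nu_0+2)} .\tag{6}$$

*In both cases the bias is negative for $\nu_0>-2$ and zero for $\nu_0=-2$.*

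For the proof, see Appendix A.

By (a) and (c), the threshold $\nu_0=-2$ is sharp for every design with $\nu>4$. The Schenker–Welsh prior and Kim's prior both lie on the wrong side of it.

Part (b) drops both the linearity and the congeniality assumed in Theorem 4.1 of Kim (2004). For $f=\sum\alpha_iY_i$, the required variance estimator is the usual $\tilde\sigma^2\sum\alpha_i^2$.

Theorem 2.1 also applies to any number of independently imputed strata, since a product of log-concave densities is log-concave. The estimand may then be any function of the parameters of all strata.

## 3. Categorical data

In Section 2 a single variable was missing. We now allow any variable to be missing, including the covariates of a later analysis.

Let $Y_i\in\{1,\dots,K\}$ be the cell of unit $i$ in a contingency table. The observed record $Z_i$ is the set of cells compatible with the responses of that unit. It belongs to a fixed family $\mathcal A$ of nonempty sets of cells, and $\mathcal A$ contains all singletons.

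The parameter $\theta$ is the vector of cell probabilities. Write $\theta_A=\sum_{y\in A}\theta_y$, and let $N_A$ be the number of units with $Z_i=A$. Step [I1] draws from the density proportional to $\pi(\theta)\prod_A\theta_A^{N_A}$. Step [I2] assigns unit $i$ to the cell $y\in Z_i$ with probability $\theta_y/\theta_{Z_i}$.

Let $\pi$ be positive and smooth on the open simplex. We say that $\pi$ is *log-concave with margin $s$* if

$$\pi(\theta)\Big/\prod_{A\in\mathcal A}\theta_A^{\,s}\quad\text{is log-concave.}\tag{7}$$

One example is the uniform prior with $s$ artificial units added for each possible observed record. Another is a Dirichlet prior with all parameters at least $1+sJ$, where $J$ is the number of possible response patterns. To see this, note that each cell lies in at most $J$ sets of $\mathcal A$. For any direction $\delta$, Jensen's inequality gives $(\delta_A/\theta_A)^2\le\sum_{y\in A}(\delta_y/\theta_y)^2$, and (7) follows by taking second derivatives. Neither prior depends on $n$.

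**THEOREM 3.1.** *Let $Z_1,\dots,Z_n$ be independent, with arbitrary distributions on $\mathcal A$.*

(a) *If $\pi$ is log-concave with margin 1, then $\hat V_M$ is conservative for the Bayesian analysis of every estimand.*

(b) *Let $\pi$ be log-concave with margin 2. Let $f$ be any function of $(Y_1,\dots,Y_n)$, and let $U\ge\sum_i(f-f_{-i})^2$, where $f_{-i}$ does not depend on $Y_i$. Then (2) holds.*

For the proof, see Appendix B.

In part (b), the natural choice of $f_{-i}$ is the estimator computed without unit $i$. The part therefore covers every statistic whose variance is estimated by this form of the jackknife. No smoothness, symmetry or congeniality is required.

The theorem does not assume that the units are identically distributed or that the response mechanism is ignorable. Such assumptions are needed for $\hat f_M$ to estimate the intended quantity, but they are not needed for the variance bound.

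Section 4 shows that ordinary log-concavity, which is margin 0, is necessary in part (a). For Dirichlet priors under unit nonresponse it is also sufficient.

**THEOREM 3.2.** *Suppose that each record is either complete or entirely missing. Suppose that the $r$ respondents are a random sample from the cell probabilities $\theta$, with $r$ fixed. Let the prior be Dirichlet with positive parameters $\alpha_1,\dots,\alpha_K$. Then $\hat V_M$ is conservative for the Bayesian analysis of every estimand, for every $r$ and $\theta$, if and only if $\min_y\alpha_y\ge1$.*

For the proof, see Appendix B.

Thus the uniform prior is conservative and the Jeffreys prior is not.

## 4. General parametric models

Let $Z_1,\dots,Z_n$ be independent observed records with log density $\ell(z;\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. Any ignorable response mechanism is allowed. It adds a term free of $\theta$ to $\ell$, and it enters the expectations below.

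Subscripts on $\ell$, $g$ and $\lambda=\log\pi$ denote derivatives, and repeated indices are summed. We assume the following conditions.

[C1] The support is free of $\theta$ and $\ell$ is smooth in $\theta$. Each point has a neighborhood $O$ such that the supremum over $O$ of each derivative of $\ell$ has moments of all orders, bounded uniformly in $\theta\in O$. Expectations of products of these derivatives are smooth in $\theta$ and may be differentiated under the integral sign. The matrix $I_{jk}=E(\ell_j\ell_k)$ is positive definite.

[C2] The prior is a positive smooth probability density, and $g$ is smooth and bounded.

[C3] For every $\varepsilon>0$ and $k$, the expected posterior probability of $\{\vartheta:\|\vartheta-\theta\|>\varepsilon\}$ is $O(n^{-k})$, uniformly for $\theta$ in compact sets.

Let $I^{jk}$ be the entries of $I^{-1}$, and define

$$v^j=I^{jk}g_k,\qquad \mathcal H_{jk}=g_{jk}-E(\ell_{jk}\ell_l)v^l,\qquad \Gamma^i_{jk}=I^{il}E\{(\ell_{jk}+\ell_j\ell_k)\ell_l\},$$

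$$R_{jk}=-\lambda_{jk}+\Gamma^i_{jk}\lambda_i+\partial_i\Gamma^i_{jk}-\Gamma^i_{lj}\Gamma^l_{ik}.\tag{8}$$

In the terminology of Amari (1985), $\mathcal H$ is the Hessian of $g$ for the exponential connection and $\Gamma$ is the mixture connection. The matrix $R$ is a Ricci curvature of $\Gamma$, weighted by the prior. It does not depend on the estimand.

**THEOREM 4.1.** *Under* [C1]–[C3], *the Bayesian analysis of $g$ satisfies*

$$\operatorname{Bias}(\hat V_M)=n^{-2}D(g)+o(n^{-2}),\qquad D(g)=\operatorname{trace}\{(I^{-1}\mathcal H)^2\}+v'Rv,\tag{9}$$

*for every $M\geq 2$, uniformly for $\theta$ in compact sets.*

For the proof, see Appendix C.

The right-hand side of (9) has the form of a Bochner formula; compare Bakry and Émery (1985) and Opozda (2015). What is new here is that it equals the bias of a variance estimator.

As in Kim (2004), an analyst may prefer a variance estimator that is unbiased with complete data. Suppose that the complete data model also satisfies [C1]–[C3], with information $I_c$ and coefficient $D_c(g)$. Let $g$ have compact support. Subtracting $n^{-2}E\{D_c(g)\mid Y\}$ from the posterior variance removes its complete data bias to order $n^{-2}$. We call this the *adjusted analysis*; here $U$ is allowed to be negative. By (1) and [C3], its bias after imputation is

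$$n^{-2}\{D(g)-D_c(g)\}+o(n^{-2}).\tag{10}$$

**COROLLARY 4.1.** (a) *At a given $\theta$, $D(g)\ge0$ for all $g$ if and only if $R$ is nonnegative definite.*

(b) *Suppose that $I\ne I_c$ at some $\theta$. For every prior there is an estimand for which the bias at $\theta$ is of exact order $n^{-2}$, in both the Bayesian and the adjusted analysis.*

(c) *In Section 3, suppose that $P(Z_i=A)=q_A\theta_A$, with $q_A$ free of $\theta$ and positive for singletons. Then $D(g)\ge0$ for all $g$ and $\theta$ if and only if $\pi$ is log-concave. If it is not, there are $g$ and $\theta$ for which $\hat V_M$ has negative bias for all large $n$.*

For the proof, see Appendix C.

The condition on $P(Z_i=A)$ in (c) says that the data are missing at random. Thus the criterion is the same for every such mechanism. Theorem 4.1 also shows that the priors of Theorem 3.1(a) overestimate the variance by a relative amount of only $O(n^{-1})$ when $v\neq0$.

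The same criterion applies to multivariate normal data that are missing completely at random, in any pattern. Use the coordinates $(\mu,\Sigma+\mu\mu')$. For each pattern, the score is an affine function of statistics whose means are linear in these coordinates. Hence $\Gamma=0$ and $R=-\nabla^2\log\pi$.

Formula (9) also explains Kim's correction. Take the mean of a normal sample and evaluate (9) at the prior (4). The first term is $4\sigma^2$ and the second is $-(\nu_0+2)\sigma^2$. Then (10) is $(2-\nu_0)\sigma^2(r^{-2}-n^{-2})$, in agreement with Kim's exact formula. The choice $\nu_0=2$ cancels the square with negative curvature. For the estimand $\sigma^{-2}$ the square is zero, and only the negative curvature remains.

## 5. Numerical illustration

Table 1 uses $n=20$, $p=2$ and the response rates of the simulation in Kim (2004). Its entries are exact values of (1), divided by $\operatorname{Var}(\bar f)$. For both estimands, $U$ is unbiased with complete data. The rows for the slope follow from equation (23) of Kim (2004), with $X_r'X_r=(r/n)X_n'X_n$. The rows for the precision follow from (6).

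TABLE 1. *Relative bias of Rubin's variance estimator*

| Estimand | $r$ | $\nu_0=2$ | $\nu_0=0$ | $\nu_0=-2$ |
|---|---|---|---|---|
| Slope | 16 | 0 | 0.063 | 0.151 |
| | 12 | 0 | 0.167 | 0.444 |
| | 8 | 0 | 0.433 | 1.733 |
| Precision $\sigma^{-2}$ | 16 | −0.097 | −0.057 | 0 |
| | 12 | −0.227 | −0.140 | 0 |
| | 8 | −0.443 | −0.300 | 0 |

The prior that is exact for the slope underestimates the variance for the precision by as much as 44%. The uniform prior removes the underestimation, at a considerable cost for the slope when there are very few respondents.

The same relative biases hold for a sum over any number of independent strata of this size. They therefore persist in a large stratified sample.

## 6. Discussion

A prior can make Rubin's estimator unbiased for selected estimands, but not for all. It can make the estimator conservative for all of them, and the direction of the required change is opposite to that of the usual bias correction. If the analyses are known to be linear and congenial, Kim's prior remains the natural choice. If they are unknown, Theorems 2.2 and 3.1 give the imputer a guarantee that does not rely on a large sample.

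Our results concern the expectation of the variance estimator. They do not establish interval coverage, and they do not control the bias of the point estimator. In particular, the uniform prior increases the bias of the imputed estimator of $\sigma^2$ [von Hippel (2013)]. The shape of the reference distribution is a separate issue, studied by Phillips, Christodoulou and Steinsaltz (2026).

Two questions remain open. For categorical data with general patterns, margin 1 is sufficient and margin 0 is necessary, and we do not know whether margin 0 suffices at every sample size. For multivariate normal data with item nonresponse we have only the second order criterion.

## APPENDIX A

We use the inequality of Brascamp and Lieb (1976). Let $e^{-\Psi}$ be a probability density on an open convex set, with $\nabla^2\Psi$ continuous and positive definite. Then

$$\operatorname{Var}(F)\le E\{\nabla F'(\nabla^2\Psi)^{-1}\nabla F\}\tag{A.1}$$

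for square integrable smooth $F$. The inequality extends to $F$ with a locally square integrable weak gradient, by smoothing on compact convex subsets and exhausting the domain.

**PROOF OF THEOREM 2.1.** Let $\hat\eta_j=\nabla\log L_j(S_j)$ be the posterior mean of $\eta$ given $S_j$. By the laws of total expectation and variance,

$$E_*\hat\eta_n=\hat\eta_r,\qquad E_*C_n+\operatorname{Var}_*\hat\eta_n=C_r.\tag{A.2}$$

Given $S_r=s$, the imputed value $t$ of $S_{n-r}$ has density $w(s,t)=L_n(s+t)/L_r(s)$ with respect to a measure free of $s$. Also $\nabla_s\log w=\hat\eta_n-\hat\eta_r$. Differentiating $\bar f(s)=\int f(s+t)w(s,t)$ gives

$$\nabla\bar f=E_*\nabla f+\operatorname{Cov}_*(f,\hat\eta_n).\tag{A.3}$$

To justify this step, note that by (3) and (A.2),

$$\int\|\nabla_s(fw)\|\le(\operatorname{trace}C_r)^{1/2}\{W^{1/2}+(E_*f^2)^{1/2}\}.$$

This bound is locally square integrable in $s$. By Fubini's theorem, (A.3) is therefore the weak gradient of $\bar f$.

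For any vector $c$, the Cauchy–Schwarz inequality, (3) and (A.2) give

$$|c'\nabla\bar f|\le(c'E_*C_n\,c)^{1/2}W^{1/2}+(c'\operatorname{Var}_*\hat\eta_n\,c)^{1/2}B^{1/2}\le(c'C_rc)^{1/2}\,T^{1/2}.$$

Hence $\nabla\bar f'C_r^{-1}\nabla\bar f\le T$. Since $m$ is log-concave,

$$C_r=H+\nabla^2\log m\le H.\tag{A.4}$$

It follows that $\nabla\bar f'H^{-1}\nabla\bar f\le T$. For every $\eta$, the negative log density of $S_r$ has Hessian $H$. Thus (A.1) gives $\operatorname{Var}(\bar f)\le E(T)$.

For a Bayesian analysis, $\nabla f=\operatorname{Cov}(g,\eta\mid S_n)$; see Efron (2015). Condition (3) is then the Cauchy–Schwarz inequality. □

**PROOF OF THEOREM 2.2.** (a) Take $\eta=(\boldsymbol\beta/\sigma^2,-1/(2\sigma^2))$ and $S_j=(X_j'\mathbf y_j,\mathbf y_j'\mathbf y_j)$, where $\mathbf y_j=(Y_1,\dots,Y_j)'$. The function $\mathrm{SS}_j=s_2-s_1'(X_j'X_j)^{-1}s_1$ is concave in $s=(s_1,s_2)$. Standard regression theory gives

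$$h\propto\mathrm{SS}_r^{\nu/2-1},\qquad L_j\propto\mathrm{SS}_j^{-(j-p+\nu_0)/2},\qquad m\propto\mathrm{SS}_r^{-(\nu_0+2)/2}.$$

Thus $m$ is log-concave when $\nu_0\le-2$. In that case $\nu>2$, because $\nu+\nu_0>0$.

As a quadratic form in the coordinates $(\hat{\boldsymbol\beta}_j,\mathrm{SS}_j)$, the Hessian of $-\log\mathrm{SS}_j$ with respect to $s$ is

$$2\,d\hat{\boldsymbol\beta}_j'X_j'X_j\,d\hat{\boldsymbol\beta}_j/\mathrm{SS}_j+(d\,\mathrm{SS}_j)^2/\mathrm{SS}_j^2.\tag{A.5}$$

The matrix $H$ is $(\nu-2)/2$ times this form with $j=r$, so it is positive definite. The matrix $C_n$ is $(n-p+\nu_0)/2$ times this form with $j=n$, so (3) becomes (5). Theorem 2.1 now applies.

(b) Let $\mathbf u$ be the unit vector along the respondents' residuals. It is uniform on the sphere of a $\nu$-dimensional space and is independent of $S_r$. Define the quadratic form

$$Q(\mathbf a)=\frac{\mathrm{SS}_r}{\nu-2}\Big\{\|\mathbf a\|^2-\tfrac12(\mathbf u'\mathbf a)^2\Big\}.$$

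We first show that, for square integrable $F(\mathbf y_r)$ with a locally square integrable weak gradient,

$$\operatorname{Var}(F)\le E\,Q(\nabla F).\tag{A.6}$$

Split $\nabla F$ into three orthogonal parts: $\mathbf a_1$ in the column space of $X_r$, $\mathbf a_2$ along $\mathbf u$, and the remainder $\mathbf a_3$. The Poincaré inequality on the sphere gives

$$E\operatorname{Var}(F\mid S_r)\le E\{\mathrm{SS}_r\|\mathbf a_3\|^2/(\nu-1)\}.$$

Next apply (A.1) to $E(F\mid S_r)$. Derivatives in $(\hat{\boldsymbol\beta}_r,\mathrm{SS}_r)$ commute with averaging over $\mathbf u$. Thus (A.5) and Jensen's inequality give

$$\operatorname{Var}E(F\mid S_r)\le E\big\{\mathrm{SS}_r(\|\mathbf a_1\|^2+\tfrac12\|\mathbf a_2\|^2)/(\nu-2)\big\}.$$

Adding the two bounds proves (A.6). The same calculation shows that $Q\{\nabla(c'S_r)\}=c'H^{-1}c$ for a fixed vector $c$.

The argument for (A.3), applied to $\mathbf y_r$, gives $\nabla\bar f=\mathbf a+\mathbf b$. Here $\mathbf a=E_*(\partial f/\partial\mathbf y_r)$, and $\mathbf b$ is $\nabla(c'S_r)$ evaluated at $c=\operatorname{Cov}_*(f,\hat\eta_n)$. By (A.4) and (A.2),

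$$Q(\mathbf b)=c'H^{-1}c\le c'C_r^{-1}c\le B .$$

Since $\tilde\sigma^{-2}$ is the complete data posterior mean of $\sigma^{-2}$, we have $E_*\tilde\sigma^{-2}=(\nu+\nu_0)/\mathrm{SS}_r$. Therefore

$$Q(\mathbf a)\le\frac{\mathrm{SS}_r}{\nu-2}\,E_*(\tilde\sigma^{-2})\,E_*(\tilde\sigma^2\|\nabla f\|^2)\le\frac{\nu+\nu_0}{\nu-2}\,W\le W .$$

Hence $Q(\nabla\bar f)\le2T$, and (A.6) proves (2).

For sharpness, let $p=1$ and $\mathbf x_i=1$. Let $f$ be the mean of the respondents plus the mean of the nonrespondents, with $U=\tilde\sigma^2\|\nabla f\|^2$. Then $\operatorname{Var}(\bar f)=4\sigma^2/r$. As $r\to\infty$ and $n/r\to\infty$, both $E(W)$ and $E(B)$ are asymptotic to $\sigma^2/r$. Letting $M\to\infty$ shows that the constant 2 is best possible.

(c) Put $d_j=j-p+\nu_0$. The posterior of $\sigma^{-2}$ given $S_j$ is $\chi^2_{d_j}/\mathrm{SS}_j$. Thus $\bar f=d_r/\mathrm{SS}_r$. The moments of $1/\chi^2_\nu$ give

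$$\operatorname{Var}(\bar f)=2E(\bar f^2)/(\nu-2).$$

For the first choice of $U$, we have $T=2\bar f^2/d_r$, which gives the first ratio.

For the second choice, compute $E_*\sigma^{-4}$ directly and by conditioning on $S_n$. This gives $(1+2/d_n)E_*f^2=(1+2/d_r)\bar f^2$. Since $\omega(t)=t(t+\nu_0)/\{(t-2)(t+\nu_0+2)\}$, we obtain

$$T=\frac{n-p}{n-p-2}E_*f^2-\bar f^2=\Big\{\frac{\nu}{\nu-2}\,\frac{\omega(n-p)}{\omega(\nu)}-1\Big\}\bar f^2 .$$

This proves (6). Finally, $\omega$ is strictly decreasing for $\nu_0>-2$ and constant for $\nu_0=-2$. □

## APPENDIX B

We use the Efron–Stein inequality [Efron and Stein (1981)] in the form of Boucheron, Lugosi and Massart (2013, Theorem 3.1). If $Z_1,\dots,Z_n$ are independent and $F_{-i}$ does not depend on $Z_i$, then

$$\operatorname{Var}(F)\le\sum_iE(F-F_{-i})^2.\tag{B.1}$$

For each $A$ with $N_A\ge1$, put

$$\rho_A=\theta_A^{-1}/E_*(\theta_A^{-1}),\qquad t_A=N_A+s .$$

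If $Z_i=A$, then $\rho_A$ is the usual importance weight for deleting unit $i$ from the posterior.

**LEMMA B.1.** *Suppose that (7) holds with $s\ge1$. Then $E_*\rho_A^2\le t_A/(t_A-1)$. For every $G=G(\theta,Y)$ with $E_*G^2<\infty$,*

$$\sum_{A:N_A\ge1}(t_A-1)\operatorname{Cov}_*(G,\rho_A)^2\le\operatorname{Var}_*G.\tag{B.2}$$

**PROOF.** The posterior density is $\prod_{A\in\mathcal A}\theta_A^{N_A+s}$ times a log-concave function, and that function is bounded on the simplex. Since $t_A\ge2$, it follows that $E_*\rho_A^2<\infty$.

Write the posterior density as $e^{-\Psi}$. For a direction $\delta$ tangent to the simplex,

$$\delta'\nabla^2\Psi\,\delta\ge\sum_{A\in\mathcal A}(N_A+s)(\delta_A/\theta_A)^2 .$$

This form is positive definite because $\mathcal A$ contains the singletons.

Let $F=\sum c_A\rho_A$, where this and the remaining sums are over the sets with $N_A\ge1$. Its derivative in the direction $\delta$ is $-\sum c_A\rho_A\delta_A/\theta_A$. By the Cauchy–Schwarz inequality,

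$$\nabla F'(\nabla^2\Psi)^{-1}\nabla F\le\sum c_A^2\rho_A^2/t_A .$$

Hence (A.1) gives

$$\operatorname{Var}_*\Big(\sum c_A\rho_A\Big)\le\sum c_A^2\,E_*\rho_A^2/t_A.\tag{B.3}$$

With a single term, (B.3) reads $E_*\rho_A^2-1\le E_*\rho_A^2/t_A$. This is the first assertion. Substituting it into (B.3) gives $\operatorname{Var}_*F\le\sum c_A^2/(t_A-1)$.

Now take $c_A=(t_A-1)\operatorname{Cov}_*(G,\rho_A)$, and let $\Lambda$ be the left-hand side of (B.2). Then $\operatorname{Cov}_*(G,F)=\Lambda$ and $\operatorname{Var}_*F\le\Lambda$. Thus $\Lambda^2\le\Lambda\operatorname{Var}_*G$. □

**PROOF OF THEOREM 3.1.** (a) Let $\bar f_{-i}$ be the posterior mean of $g$ without unit $i$. If $Z_i=A$, then $\bar f_{-i}=E_*(\rho_Ag)$. Hence $\bar f-\bar f_{-i}=-\operatorname{Cov}_*(g,\rho_A)$.

With $s=1$ we have $t_A-1=N_A$. By (B.2),

$$\sum_i(\bar f-\bar f_{-i})^2=\sum_AN_A\operatorname{Cov}_*(g,\rho_A)^2\le\operatorname{Var}_*g=T$$

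for every data set. Taking expectations and using (B.1) proves (a).

(b) Let $\bar f_{-i}$ be the expectation of $f_{-i}$ when [I1]–[I2] are applied without unit $i$. It does not depend on $Z_i$. Given $\theta$, the units are imputed independently. Thus $\bar f_{-i}=E_*(\rho_Af_{-i})$ for $A=Z_i$, and

$$\bar f-\bar f_{-i}=a_i-b_A,\qquad a_i=E_*\{\rho_A(f-f_{-i})\},\qquad b_A=\operatorname{Cov}_*(f,\rho_A).$$

Take $s=2$, and put

$$\kappa_A=\frac{N_A+2}{N_A+1},\qquad\gamma_A=\frac{N_A}{N_A+1},$$

so that $\kappa_A+\gamma_A=2$. By the Cauchy–Schwarz inequality,

$$(a_i-b_A)^2\le2\,(a_i^2/\kappa_A+b_A^2/\gamma_A).$$

The first assertion of Lemma B.1 gives $a_i^2/\kappa_A\le E_*(f-f_{-i})^2$. These terms sum to at most $W$. By (B.2), the remaining terms sum to $\sum_A(N_A+1)b_A^2\le B$.

Hence $\sum_i(\bar f-\bar f_{-i})^2\le2T$, and (B.1) proves (2). □

**PROOF OF THEOREM 3.2.** A Dirichlet density is log-concave if and only if all $\alpha_y\ge1$. Necessity therefore follows from Corollary 4.1(c), applied to the respondents.

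For sufficiency, let $N$ be the vector of respondent counts, with multinomial probabilities $P(N)$. Let $\vartheta$ be the posterior draw. We must show that $\operatorname{Var}E(g\mid N)\le E\operatorname{Var}(g\mid N)$, where $g=g(\vartheta)$. Equivalently,

$$\operatorname{Var}E(g\mid N)\le\tfrac12\operatorname{Var}(g).\tag{B.4}$$

First let all $\alpha_y=1$. We use the coherent states of Berezin (1975). Let $\mu$ be the uniform probability on the unit sphere of $\mathbb C^K$, and put $\vartheta(z)=(|z_1|^2,\dots,|z_K|^2)$. Let $e_N$ be the monomial $\prod_yz_y^{N_y}$, normalized in $L^2(\mu)$. Before normalization, its squared norm is $(K-1)!\prod_yN_y!/(r+K-1)!$.

Under $|e_N|^2\mu$, the vector $\vartheta(z)$ has the posterior law given $N$. Moreover, invariance under changes of phase gives $\int\phi(\vartheta)e_N\bar e_{N'}\,d\mu=0$ for $N\ne N'$ and any suitably integrable $\phi$.

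Assume that $Eg=0$, and put $F(N)=E(g\mid N)$. Define

$$k=\sum_NP(N)^{1/2}e_N,\qquad k_F=\sum_NF(N)P(N)^{1/2}e_N .$$

Let $\tau=|k|^2\mu$, which is a probability measure, and let $u=k_F/k$. By orthogonality,

$$\int g^2\,d\tau=Eg^2,\qquad\int|u|^2\,d\tau=EF^2,\qquad\int gu\,d\tau=E(gF)=EF^2 .$$

By the multinomial theorem, $k$ is proportional to $(\sum_y\theta_y^{1/2}z_y)^r$. After a unitary change of coordinates, it is therefore proportional to $z_1^r$.

The polynomial $k_F$ is homogeneous of degree $r$, and it is orthogonal to $k$ because $EF=0$. In the new coordinates, each of its monomials thus has positive degree in $(z_2,\dots,z_K)$. Averaging over a common rotation of the phases of these variables gives

$$\int u^2\,d\tau=\int k_F^2\,(\bar k/k)\,d\mu=0 .$$

Hence $\int(\operatorname{Re}u)^2d\tau=\frac12EF^2$. By the Cauchy–Schwarz inequality,

$$(EF^2)^2=\Big(\int g\operatorname{Re}u\,d\tau\Big)^2\le\tfrac12\,Eg^2\,EF^2,$$

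which is (B.4).

For general $\alpha_y\ge1$, let $\vartheta$ be the draw under the uniform prior. Take independent gamma variables $\xi_0$ with shape $r+K$ and $\xi_y$ with shape $\alpha_y-1$, where shape zero means the constant zero. Normalize $(\xi_0\vartheta_y+\xi_y)_y$ to sum to one, and call the result $\vartheta'$. Given $N$, it is Dirichlet with parameters $\alpha_y+N_y$.

Apply (B.4) to $E\{g(\vartheta')\mid\vartheta\}$. This function has the same conditional mean given $N$ as $g(\vartheta')$, and its variance is no larger. Thus (B.4) holds for $g(\vartheta')$. □

## APPENDIX C

**PROOF OF THEOREM 4.1.** Write

$$\bar g=E_*g,\qquad b_n(\theta)=E_\theta\bar g-g(\theta),\qquad D_n(\theta)=E_\theta\operatorname{Var}_*g-\operatorname{Var}_\theta\bar g .$$

By (1), $D_n$ is the bias. We first show that $b_n$ and $D_n$ have expansions, and then identify the coefficients by integrating over the prior. All error bounds are uniform for $\theta$ in a compact set.

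*Step 1: Existence of the expansions.* This step is the usual Laplace expansion; see Johnson (1970). Let $\Delta$ collect the variables $\Delta^{(j)}=n^{-1/2}\sum_i\{\nabla^j\ell(Z_i;\theta)-E\nabla^j\ell\}$ for $j\le4$. Fix small $\delta>0$ and $\varepsilon>0$. By [C1], [C3] and Markov's inequality, the following three statements hold outside an event of probability $O(n^{-k})$, for every $k$:

- $\|\Delta\|\le n^\delta$;
- the sample means of the local suprema of the third and fifth derivatives of $\ell$ are bounded by a constant;
- the posterior probability of $\|\vartheta-\theta\|>\varepsilon$ is at most $n^{-10}$.

When these hold, the Hessian of the log likelihood is at most $-nI/2$ on the $\varepsilon$-ball. Put $x=n^{1/2}(\vartheta-\theta)$. The posterior probability of $n^{2\delta}<\|x\|\le\varepsilon n^{1/2}$ is then smaller than every power of $n^{-1}$.

For $\|x\|\le n^{2\delta}$, Taylor's theorem shows that the log posterior density of $x$ is, up to a constant,

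$$x'\Delta^{(1)}-\tfrac12x'Ix+n^{-1/2}P_1+n^{-1}P_2+O(n^{-3/2+c\delta}).\tag{C.1}$$

Here $c$ is an absolute constant, and $P_1,P_2$ are polynomials in $(x,\Delta)$ with coefficients continuous in $\theta$. The polynomial $P_1$ is $\frac16E(\ell_{ijk})x^ix^jx^k$ plus terms of degree at most two in $x$.

Expand $g$ and the exponential, and integrate against $N(I^{-1}\Delta^{(1)},I^{-1})$. This shows that $n^{1/2}\{\bar g-g(\theta)\}$ and $n\operatorname{Var}_*g$ are polynomials in $(\Delta,n^{-1/2})$, up to $O(n^{-3/2+c\delta})$ with a possibly larger $c$.

The moments of $\Delta$ are polynomials in $n^{-1/2}$ with continuous coefficients. The exceptional event is negligible, because $g$ is bounded and $\Delta$ has all moments. For small $\delta$, we conclude that

$$b_n=n^{-1/2}\beta_0+n^{-1}\beta_1+o(n^{-1}),\qquad D_n=n^{-1}d_0+n^{-3/2}d_1+n^{-2}d_2+o(n^{-2}),\tag{C.2}$$

where the coefficients are continuous functions of $\theta$.

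Let $\phi$ be smooth with compact support. Put $w^i=I^{ij}\phi_j$, and write $v\phi=v^i\phi_i$. Let $\kappa_*=E_*\{(\phi-E_*\phi)(g-\bar g)^2\}$. The same expansion gives

$$E_\theta\operatorname{Cov}_*(\phi,g)=n^{-1}v\phi+o(n^{-1}),\tag{C.3}$$

$$E_\theta\kappa_*=n^{-2}\{\phi_{jk}v^jv^k+2g_{jk}w^jv^k+E(\ell_{ijk})w^iv^jv^k\}+o(n^{-2}).\tag{C.4}$$

The first two terms of (C.4) come from the quadratic parts of $\phi$ and $g$. The third comes from the cubic part of $P_1$. The other parts of $P_1$ do not contribute, because a quadratic change of a Gaussian log density creates no third cumulant.

*Step 2: Simplifying (C.4).* Put $e_{jk,l}=E(\ell_{jk}\ell_l)$ and $\Gamma_{jk,l}=I_{li}\Gamma^i_{jk}$. Differentiating $I_{kl}=E(\ell_k\ell_l)=-E(\ell_{kl})$ gives

$$\partial_jI_{kl}=e_{jk,l}+\Gamma_{jl,k},\qquad E(\ell_{ijk})=-(e_{ij,k}+e_{ik,j}+\Gamma_{jk,i}).$$

Define $A^i_j=\partial_jv^i+\Gamma^i_{jk}v^k$ and $u^i=A^i_jv^j$. Differentiating $g_k=I_{kl}v^l$ and using the first identity gives $A=I^{-1}\mathcal H$. Hence

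$$g_{jk}w^jv^k=u\phi+e_{jk,l}w^jv^kv^l .$$

By the second identity, the terms involving $e$ cancel, and the braces in (C.4) equal

$$\phi_{jk}v^jv^k+2u\phi-\phi_i\Gamma^i_{jk}v^jv^k=v(v\phi)+u\phi.\tag{C.5}$$

*Step 3: Identifying the coefficients.* Let $E_\pi$ denote expectation when $\theta\sim\pi$ and $Z$ is drawn from the model. We have

$$D_n=b_n^2+E_\theta[\operatorname{Var}_*g-\{\bar g-g(\theta)\}^2].$$

Conditioning on $Z$ therefore gives the exact identities

$$\int\phi\,b_n\,\pi=-E_\pi\operatorname{Cov}_*(\phi,g),\qquad\int\phi\,D_n\,\pi=\int\phi\,b_n^2\,\pi-E_\pi\kappa_* .\tag{C.6}$$

Let $\mathcal K$ be a compact neighborhood of the support of $\phi$. Values of $\theta$ outside $\mathcal K$ contribute $O(n^{-k})$ to the two $E_\pi$ terms. Indeed, both integrands are bounded by a constant times $E_*|\phi|$. The true value and the posterior draw are exchangeable under $E_\pi$, so by [C3],

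$$\int_{\mathcal K^c}E_\theta(E_*|\phi|)\,\pi=\int|\phi|\,E_\theta P_*(\vartheta\notin\mathcal K)\,\pi=O(n^{-k}).$$

We may thus insert (C.3)–(C.5) into (C.6).

Write $\operatorname{div}v=\pi^{-1}\partial_i(\pi v^i)$, so that $\int(v\phi)\pi=-\int\phi(\operatorname{div}v)\pi$. Since $\phi$ is arbitrary, the first identity in (C.6) gives $\beta_0=0$ and $\beta_1=\operatorname{div}v$. Integrating by parts twice gives

$$\int v(v\phi)\,\pi=\int\phi\,\{(\operatorname{div}v)^2+v(\operatorname{div}v)\}\,\pi .$$

The second identity in (C.6) now gives $d_0=d_1=0$ and $d_2=\operatorname{div}u-v(\operatorname{div}v)$. When this is written out, the second derivatives of $v$ cancel:

$$d_2=\partial_iv^j\,\partial_jv^i+2\Gamma^i_{jk}(\partial_iv^j)v^k+(\partial_i\Gamma^i_{jk}+\Gamma^i_{jk}\lambda_i-\lambda_{jk})v^jv^k=\operatorname{trace}(A^2)+v'Rv .$$

Since $A=I^{-1}\mathcal H$, this is (9). □

**PROOF OF COROLLARY 4.1.** (a) The first term of $D(g)$ is nonnegative, because $\mathcal H$ is symmetric and $I$ is positive definite. At a given point, the first two derivatives of $g$ can be chosen freely. We may therefore take $v$ arbitrary and $\mathcal H=0$.

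(b) Choose $g$ with compact support, with gradient zero and Hessian $I_c$ at $\theta$. Then $D(g)=\operatorname{trace}\{(I^{-1}I_c)^2\}$ and $D_c(g)=d$, whatever the prior. Since $I\le I_c$ and $I\ne I_c$, we have $D(g)>D_c(g)>0$. By continuity, the same inequalities hold for some estimands with nonzero gradient.

(c) Use the first $K-1$ cell probabilities as coordinates. The density $q_A\theta_A$ is affine in them. Thus $\ell_{jk}+\ell_j\ell_k=0$, $\Gamma=0$ and $R=-\nabla^2\log\pi$. Condition [C1] is immediate.

For [C3], take $\varepsilon$ small. By Hoeffding's inequality, the log likelihood ratio is at most $-c_1n$ on the sphere $\|\vartheta-\theta\|=\varepsilon$, except with exponentially small probability. By concavity, the same bound holds outside the sphere. On a sufficiently small ball about $\theta$, the log likelihood ratio is at least $-c_1n/2$, and the prior mass of this ball is bounded below. This proves [C3].

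The assertion now follows from (a) and Theorem 4.1. □
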